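# A Harmonic-Mean Condition for Cooperation under Weak Selection on Sparse Uncorrelated Networks with Degrees at Least Three

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine when a large uncorrelated network favors cooperation in the Prisoner's Dilemma with death-birth updating and payoffs summed over neighbors. The limit of weak selection is taken before that of large size $N$. The networks are configuration models with all degrees at least three, bounded mean degree, and maximum degree at most $N^{1-\eta}$ for some $\eta>0$. Two conditions have been proposed for this game, $b/c>\langle k\rangle$ and $b/c>\langle k_{\rm nn}\rangle$. We prove that the critical ratio is the harmonic mean of $\langle k\rangle$ and $\langle k_{\rm nn}\rangle$, up to an additive error bounded by an absolute constant. Asymptotically it never exceeds $2\langle k\rangle-1$, whatever the degree distribution. For scale-free degrees with exponent $2<\gamma\le3$, where cooperation had been predicted to be impossible, it converges to a number between $2\langle k\rangle-2$ and $2\langle k\rangle-1$. When the mean degree exceeds an absolute constant, the regular degree distribution is the unique minimizer.

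*Keywords:* Games, Cooperation, Scale-free networks, Coalescing random walks

## 1. Introduction

A cooperator pays so that others gain, and in a well-mixed population selection removes it. On a network, cooperators can persist by living next to one another [1]. Real networks have widely varying degrees, and it has long been debated whether this helps cooperation [2] or hinders it [3].

For death-birth updating with weak selection, Ohtsuki et al. [4] proposed the condition $b/c>\langle k\rangle$, where $b$ is the benefit, $c$ the cost, and $\langle k\rangle$ the mean degree. It was later proved for regular graphs [5] and lattices [6]. Konno [7] observed that the players who compete for a vacancy have mean degree $\langle k_{\rm nn}\rangle=\langle k^2\rangle/\langle k\rangle$. Using pair and mean-field approximations, he obtained $b/c>\langle k_{\rm nn}\rangle$ for uncorrelated networks. He concluded that regular networks are the best, and that an infinite scale-free network with exponent $2<\gamma\le3$ admits no cooperation. On such networks, therefore, one rule gives a finite threshold and the other an infinite one.

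Allen et al. [8] subsequently expressed the threshold of any finite graph through meeting times of random walks; see also [9]. Their formula requires the solution of about $N^2/2$ linear equations and does not show how the threshold depends on the degree distribution. For payoffs *averaged* over neighbors, there are mean-field evaluations [10, 11]. There are also rigorous bounds for graphs on which all weighted degrees are equal [12]. To our knowledge, the large-network threshold for the summed payoffs of [4, 7] has not been determined for heterogeneous uncorrelated networks, even to the extent of deciding whether it stays finite.

We will show that it is governed by

$$H=\frac{2\langle k\rangle\langle k_{\rm nn}\rangle}{\langle k\rangle+\langle k_{\rm nn}\rangle}. \tag{1}$$

Consider configuration models with degrees between $3$ and $N^{1-\eta}$ and bounded mean degree. As $N\to\infty$, the weak-selection threshold differs from $H$ by at most an absolute constant, and it is at most $2\langle k\rangle-1$. Scale-free degrees with $2<\gamma\le3$ attain this upper bound to within one. Thus heterogeneity can nearly double the threshold, but it cannot do more.

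Section 2 describes the model. Sections 3 to 6 derive the condition, and Section 7 gives the intuition. Section 8 compares regular, random, and scale-free networks. Section 9 treats degree correlations and explains when $\langle k_{\rm nn}\rangle$ is the right answer. Section 10 concludes. Two technical proofs are given in the appendices.

## 2. Model

Let $G$ be a connected network with $N$ vertices and $a_{ij}$ links between $i$ and $j$, a loop being counted twice. Put

$$k_i=\sum_j a_{ij},\qquad W=\sum_i k_i,\qquad \pi_i=\frac{k_i}{W},\qquad p(i,j)=\frac{a_{ij}}{k_i}.$$

Let $x_i=1$ for a cooperator and $x_i=0$ for a defector. Player $i$ has payoff

$$f_i=\sum_j a_{ij}(bx_j-cx_i),\qquad c>0,$$

and fitness $1-w+wf_i$. In each step a uniformly chosen vertex adopts the strategy at the other end of one of its links. The link is chosen with probability proportional to the fitness at that end.

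Let $\rho_{\rm C}$ be the probability that a single, uniformly placed cooperator takes over. The network *favors cooperation* if $\rho_{\rm C}>1/N$ for all sufficiently small $w>0$. How small $w$ must be may depend on the network.

Our uncorrelated network is the *configuration model*: vertex $i$ receives $k_i$ half-links, $W$ is even, and the half-links are paired uniformly at random. Loops and multiple links are kept. For fixed $K$ and $\eta>0$ we assume

$$3\le k_i\le N^{1-\eta},\qquad \langle k\rangle\le K. \tag{2}$$

The network is then connected with probability tending to one (Appendix B). Let $P$ be its empirical degree distribution, with mean $\mu=\langle k\rangle$ and variance $\sigma^2$. These may depend on $N$, and $\sigma^2$ may diverge. The degree at the end of a link has distribution $P_{\rm nn}(k)=kP(k)/\mu$, under which the mean of $1/k$ is $1/\mu$.

The derivation has three steps. We first express the threshold through two random walkers on a tree. We then obtain an exact identity whose terms can be bounded vertex by vertex. Finally, we control how the meeting probability depends on the degree of the starting vertex.

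## 3. From the fixation probability to a tree

Consider two independent walkers, each jumping at rate one according to $p$. Let $\tau(x,y)$ be their mean meeting time from $x$ and $y$. For any symmetric function $\phi$ of two vertices, write

$$\phi_{rs}(u)=\sum_{x,y}p^r(u,x)\,p^s(u,y)\,\phi(x,y).$$

Thus both walkers start at $u$ and receive head starts of $r$ and $s$ steps.

The following expansion is that of [5, 8]:

$$\rho_{\rm C}=\frac1N+\frac{w}{NW}\,(b\,\mathcal B_G-c\,\mathcal C_G)+O(w^2), \tag{3}$$

$$\mathcal B_G=\sum_i k_i^2\,[\tau_{12}(i)-\tau_{01}(i)],\qquad \mathcal C_G=\sum_i k_i^2\,\tau_{02}(i).$$

We recall the reason. By reversibility, the expected change of $\sum_i\pi_ix_i$ in one step is

$$\frac wN\sum_i\pi_if_i\,[x_i-(p^2x)_i]+O(w^2),$$

and it is zero in the two absorbing states. The mean occupation times of the other states are smooth in $w$, so to first order we may sum over time at $w=0$. In that case $\mathbb E[x_ix_j]$ is $1/N$ times the probability that the ancestral lines of $i$ and $j$ have merged. Merging takes $N\tau(i,j)$ steps on average. Hence $1/N-\mathbb E[x_ix_j]$ sums to $\tau(i,j)$, which gives (3).

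When $\mathcal B_G>0$, cooperation is favored above the critical ratio $(b/c)^*=\mathcal C_G/\mathcal B_G$ and is not favored below it.

Now take a random tree whose root $o$ has degree distributed as $P$ and whose other vertices have degrees distributed as $P_{\rm nn}$, all independently. We call the subtrees attached to $o$ its *branches*. Let $h(x,y)$ be the probability that walkers from $x$ and $y$ never meet, with $h(x,x)=0$. Writing $k=k_o$, define

$$\mathcal B=\mathbb E\big[k^2(h_{12}(o)-h_{01}(o))\big],\qquad \mathcal C=\mathbb E\big[k^2h_{02}(o)\big],\qquad \theta(P)=\frac{\mathcal C}{\mathcal B}. \tag{4}$$

We will see that $\mathcal B>0$.

**Lemma 1.** *Assume (2), and let $\bar\tau=\sum_{x,y}\pi_x\pi_y\tau(x,y)$. Then, in probability,*

$$\frac{\mathcal B_G}{\bar\tau\sum_ik_i^2}-\frac{\mathcal B}{\langle k^2\rangle}\to0,\qquad \frac{\mathcal C_G}{\bar\tau\sum_ik_i^2}-\frac{\mathcal C}{\langle k^2\rangle}\to0 .$$

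Replacing meeting times by escape probabilities is a familiar device; see [13] for the configuration model. Here the weights $k_i^2$ may be concentrated on a few hubs, which ordinary local convergence does not see. Appendix B gives a proof that covers this case.

## 4. The system of equations on the tree

We use the following facts about a tree with all degrees at least three.

Each jump increases the distance between two separated walkers with probability at least $2/3$. By the gambler's ruin formula,

$$1-h(x,y)\le2^{-\operatorname{dist}(x,y)}. \tag{5}$$

For the same reason, the probability $F_v$ that a walk from $v$ ever visits the parent of $v$ is at most $1/2$. Conditioning on the first step gives

$$F_v=\frac1{k_v}\Big(1+F_v\sum_{y\text{ child of }v}F_y\Big),\qquad\text{so}\qquad F_v\le\frac{2}{k_v+1}. \tag{6}$$

If all degrees are at least $\delta\ge3$, comparison of distances with the $\delta$-regular tree shows that the spectral radius of $p$ is at most $2\sqrt{\delta-1}/\delta<1$. For each $N$ the degrees are bounded. The transition kernel $g_t=\exp(t(p-1))$ and its derivatives therefore decay exponentially in $\ell^2$, which justifies the sums and integrals below.

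Finally, our random tree satisfies the *mass-transport principle* [14]:

$$\mathbb E\sum_v\Phi(o,v)=\mathbb E\sum_v\Phi(v,o)$$

for every nonnegative, isomorphism-invariant function $\Phi$ of the tree and two vertices. So does every local limit of finite graphs with a uniformly chosen root.

Put $e_u=h_{01}(u)\ge1/2$ and $\Delta_u=h_{11}(u)-e_u$. At the root we omit the subscript. With a dot denoting the time derivative, define

$$M=1-2\int_0^\infty \dot g_t(o,o)^2\,dt,\qquad A=2k\sum_{v\ne o}\int_0^\infty\dot g_t(o,v)^2\,dt .$$

These two quantities involve only one walker.

**Lemma 2.** *For any random tree with bounded degrees, all at least three, that satisfies the mass-transport principle,*

$$\mathcal B=\mathbb E[ke]+\mathbb E[k^2\Delta],\qquad \mathcal C=\mathbb E[k^2e]-\mathbb E[k^2\Delta],\qquad \mathbb E[k\Delta]=0, \tag{7}$$

$$\mathcal B=\mathbb E\big[ke\,(1-A+kM)\big],\qquad \mathcal C=\mathbb E\big[ke\,(k-kM+A)\big]. \tag{8}$$

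*Proof.* Conditioning on the first jump gives

$$h(x,y)=\tfrac12\sum_{v}p(x,v)h(v,y)+\tfrac12\sum_{v}p(y,v)h(x,v)-e_x\mathbf 1_{x=y}.$$

Averaging over the head starts $(0,1)$ and $(1,1)$, we have

$$h_{02}(u)=e_u-\Delta_u,\qquad h_{12}(u)=h_{11}(u)+k_u^{-2}\sum_{v\sim u}e_v .$$

Mass transport gives $\mathbb E\sum_{v\sim o}e_v=\mathbb E[ke]$, and the first two identities in (7) follow.

Give each two-step walk $x,v,y$ the weight $h(x,y)/k_v$. The total weight of the walks with $v=o$ is $kh_{11}(o)$, and that of the walks with $x=o$ is $kh_{02}(o)$. Their means agree by mass transport. Hence $\mathbb E[k\Delta]=0$.

Since $e_v\ge1/2$, walkers that continue independently meet only finitely often. Decomposing at their last separation gives

$$1-h(x,y)=2\sum_ve_v\int_0^\infty g_t(x,v)\,g_t(y,v)\,dt .$$

We insert this in $\Delta_u=\frac12(h_{11}(u)-h_{02}(u))$, use $pg_t=g_t+\dot g_t$, and integrate by parts:

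$$\Delta_u=\sum_ve_v\int_0^\infty\big[g_t(u,v)\ddot g_t(u,v)-\dot g_t(u,v)^2\big]dt=e_u-2\sum_ve_v\int_0^\infty\dot g_t(u,v)^2dt .$$

Thus $h_{02}(u)=2\sum_ve_v\int_0^\infty\dot g_t(u,v)^2dt$. Reversibility, $k_ug_t(u,v)=k_vg_t(v,u)$, and mass transport now give

$$\mathcal C=\mathbb E\Big[2k^2e\sum_v\int_0^\infty\dot g_t(o,v)^2dt\Big].$$

This is the second identity in (8). The first follows because $\mathcal B+\mathcal C=\mathbb E[k(k+1)e]$ by (7). ∎

Let $\nu$ be the spectral measure at the root, so that $p^n(o,o)=\int\lambda^n\,\nu(d\lambda)$. It is symmetric because a tree is bipartite. Write $\lambda_\pm=(\lambda\pm\lambda')/2$. Since $g_t(o,o)=\int\exp(-(1-\lambda)t)\,\nu(d\lambda)$,

$$2\int_0^\infty\dot g_t(o,o)^2dt=\iint\frac{(1-\lambda_+)^2-\lambda_-^2}{1-\lambda_+}\,\nu(d\lambda)\nu(d\lambda').$$

Averaging with the substitution $(\lambda,\lambda')\mapsto(-\lambda,-\lambda')$, we obtain

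$$M=M(\nu):=\iint\frac{\lambda_-^2}{1-\lambda_+^2}\,\nu(d\lambda)\nu(d\lambda')\ \ge\ \frac12\int\lambda^2\,\nu(d\lambda)=\frac1{2k}\sum_{v\sim o}\frac1{k_v}. \tag{9}$$

**Lemma 3.** *On every tree with bounded degrees, all at least three, $A\le3/4$.*

The proof is in Appendix A. Combining the lemma with (8) and (9), we have

$$\mathcal B\ \ge\ \mathbb E\Big[ke\Big(\frac14+\frac12\sum_{v\sim o}\frac1{k_v}\Big)\Big]. \tag{10}$$

The sum has $k$ terms, so the benefit at a hub is of order $k^2$, as is the cost.

## 5. Dependence on the degree of the root

In this section and the next, the constants in $O(\cdot)$ are absolute.

Keep the law of the branches fixed, and give the root any degree $k\ge3$. Let $q_{rs}(k)$ be the meeting probability with head starts $(r,s)$, averaged over the branches. We also allow $k=\infty$, which means that every departure from the root enters a fresh, independent branch.

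**Lemma 4.** *Let $q$ be $q_{01}$ or $q_{11}$, and let $k$ have distribution $P$. Then*

$$\mathbb E[kq(k)]=O(1),\qquad \operatorname{Cov}\big(k,kq(k)\big)=\sigma^2\big(q(\infty)+O(\mu^{-2})\big),$$

*and*

$$q_{01}(\infty)=\frac1{2\mu}+O(\mu^{-2}),\qquad q_{11}(\infty)=O(\mu^{-2}).$$

*Proof.* By (6), an excursion into a random branch returns to $o$ with probability at most $2/\mu$.

For $k=\infty$, the walkers can meet only at $o$. With head starts $(1,1)$ both must return, so $q_{11}(\infty)\le4/\mu^2$. With head starts $(0,1)$, the walker at $o$ jumps first with probability $1/2$, which leads to the case $(1,1)$. Otherwise the walker at the neighbor $v$ jumps. It lands on $o$ with mean probability $1/\mu$. If it goes to a child $y$ instead, it later reaches $o$ with probability $F_yF_v\le4/(k_yk_v)$, and this bound has mean $4/\mu^2$. This proves the last two estimates.

For general $k$, split the two complete trajectories from $o$ into excursions, the last of each being infinite. Generate the first excursion of each walker, then the remaining excursions of the first walker, and then those of the second. When $j$ branches have been used, the next excursion enters each of them with probability $1/k$ and a fresh branch with probability $1-j/k$.

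Let $\mathcal R$ be the event that at least one of the first two excursions is finite. Its probability is at most $4/\mu$, whether we condition these excursions to use the same branch or different branches. Outside $\mathcal R$, a meeting requires the same branch. Given that choice, the law of the two excursions does not depend on $k$. Hence

$$q(k)=\frac\alpha k+R(k),\qquad R(k)=\Pr(\text{meeting and }\mathcal R),$$

where $\alpha\in[0,1]$ is independent of $k$.

Let $k<l\le\infty$ and $\varepsilon=1/k-1/l$. Couple the constructions for $k$ and $l$ so that they agree until a choice of branch differs. With $j$ branches in use, this happens with probability $j\varepsilon$.

A disagreement at the second excursion has probability $\varepsilon$. Given such a disagreement, $\mathcal R$ has probability at most $4/\mu$ in either construction.

Let $n$ be the total number of excursions for degree $k$. A later first disagreement has probability at most $\varepsilon\,\mathbb E[\binom n2;\mathcal R]$. Given the tree and the first two excursions, $n-2$ is dominated by the sum of two independent geometric variables of mean two, because each excursion is finite with probability at most $1/2$. Thus $\mathbb E[\binom n2;\mathcal R]\le17\cdot4/\mu$. Altogether,

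$$|R(k)-R(l)|\le\frac{72}\mu\Big(\frac1k-\frac1l\Big). \tag{11}$$

Write $kq(k)=kq(\infty)+\alpha+\xi(k)$, where $\xi(k)=k(R(k)-R(\infty))$. By (11), $|\xi|\le72/\mu$, so $\mathbb E[kq(k)]=O(1)$. For finite $k<l$,

$$|\xi(l)-\xi(k)|\le(l-k)|R(l)-R(\infty)|+k|R(l)-R(k)|\le\frac{144}\mu\,\frac{l-k}l .$$

Now let $k$ and $l$ be independent with distribution $P$. Since $(k-l)^2/\max(k,l)\le4(\sqrt k-\sqrt l)^2$,

$$|\operatorname{Cov}(k,\xi(k))|\le\frac{72}\mu\,\mathbb E\frac{(k-l)^2}{\max(k,l)}\le\frac{576}\mu\operatorname{Var}\sqrt k\le\frac{576\,\sigma^2}{\mu^2}.$$

The last step uses $(\sqrt k-\sqrt\mu)^2\le(k-\mu)^2/\mu$. This proves the covariance estimate. ∎

## 6. The condition of favoring cooperation

In terms of the mean and the variance, Eq. (1) reads

$$H=\mu+\frac{\mu\sigma^2}{2\mu^2+\sigma^2}.$$

**Theorem 1.** *For configuration models satisfying (2), $\mathcal B_G>0$ with probability tending to one, and*

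$$(b/c)^*-\theta(P)\to0\quad\text{in probability.}$$

*There is an absolute constant $C_0$ such that every finitely supported distribution $P$ on $\{3,4,\dots\}$ satisfies*

$$\theta(P)<2\mu-1 \tag{12}$$

*and*

$$|\theta(P)-H|\ \le\ C_0\,\frac{H-\mu}{\mu}\ \le\ C_0 . \tag{13}$$

*Proof.* We begin with (12). Fix the root degree $k$ and all branches but the first. We claim that $e$ changes by at most $5/(4k)$ when the first branch is replaced.

Run the walkers identically on the two trees until they meet or one of them enters that branch. The head-start step enters it with probability $1/k$. In that case both conditional escape probabilities lie in $[1/2,1]$, by (5). Each walker leaves $o$ at most twice on average, so there are on average at most three further departures. Each enters the first branch with probability $1/k$. At such a first entry the other walker is in a different branch, so both conditional escape probabilities lie in $[3/4,1]$. The change is therefore at most $\frac1k(\frac12+\frac34)$, as claimed.

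Let $v_1$ be the first neighbor of $o$, and put $Z=1/\mu-1/k_{v_1}$. This variable has mean zero and is independent of $k$ and of the other branches. Moreover,

$$\mathbb EZ_+=\mathbb EZ_-=\frac1{\mu^2}\sum_lP(l)(\mu-l)_+\le\frac{\mu-3}{\mu^2}.$$

The claim gives $\mathbb E[eZ\mid k]\le\frac5{4k}\mathbb EZ_+$, and so $\mu\,\mathbb E[k^2eZ]\le\frac54(\mu-3)$. We now use (10), the identity $\mathcal B+\mathcal C=\mathbb E[k(k+1)e]$, the symmetry of the branches, and $e\ge1/2$:

$$2\mu\mathcal B-(\mathcal B+\mathcal C)\ \ge\ \Big(\frac\mu2-1\Big)\mathbb E[ke]-\mu\,\mathbb E[k^2eZ]\ \ge\ \frac{\mu^2-7\mu+15}4>0 .$$

This proves (12). It also gives

$$\mathcal B\ge\frac{\langle k^2\rangle}{4\mu}. \tag{14}$$

Thus $\mathcal B/\langle k^2\rangle\ge1/(4K)$, while $0\le\mathcal C/\langle k^2\rangle\le1$. The assertions about $G$ follow from Lemma 1.

We turn to (13). We have $\mathbb E[e\mid k]=1-q_{01}(k)$ and $\mathbb E[\Delta\mid k]=q_{01}(k)-q_{11}(k)$. Because $\mathbb E[k\Delta]=0$, the quantity $\mathbb E[k^2\Delta]$ equals $\operatorname{Cov}(k,k\Delta)$. Lemma 4 therefore gives

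$$\mathbb E[ke]=\mu+O(1),\qquad \operatorname{Cov}(k,ke)=\sigma^2\big(1+O(\mu^{-1})\big),\qquad \mathbb E[k^2\Delta]=\frac{\sigma^2}{2\mu}\big(1+O(\mu^{-1})\big).$$

Substituting in (7), we obtain

$$\mathcal C-\mu\mathcal B=\operatorname{Cov}(k,ke)-(\mu+1)\,\mathbb E[k^2\Delta]=\frac{\sigma^2}2\big(1+O(\mu^{-1})\big),$$

$$\mathcal B=\Big(\mu+\frac{\sigma^2}{2\mu}\Big)\big(1+O(\mu^{-1})\big).$$

By (14), the last factor is at least $1/4$, so we may divide for every $\mu\ge3$. The result is $\theta-\mu=(H-\mu)(1+O(\mu^{-1}))$, which is (13). ∎

If $\langle k^2\rangle$ stays bounded, the configuration model is simple with probability bounded away from zero [15]. In that case Theorem 1 also holds for a uniformly chosen simple graph with the given degrees.

## 7. Intuition: Why does the harmonic mean appear?

This section is heuristic and is not used in the proofs.

Consider neighbors with large degrees $k$ and $l$. They are close relatives mainly when the one that was updated last copied the other. This has probability about $\frac12(1/k+1/l)$. On an uncorrelated network the mean of $1/l$ is $1/\langle k\rangle$. Summing over neighbors, a cooperator of degree $k$ has about

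$$\frac12\Big(1+\frac{k}{\langle k\rangle}\Big)$$

more cooperating neighbors than a defector in the same place. The first term counts the neighbor it copied, and the second counts the neighbors that copied it.

Competitors for a vacancy have mean degree $\langle k_{\rm nn}\rangle$, as observed in [7]. The extra benefit outweighs their cost when

$$\frac b2\Big(1+\frac{\langle k_{\rm nn}\rangle}{\langle k\rangle}\Big)>c\,\langle k_{\rm nn}\rangle,$$

that is, when $b/c>H$. The approximation in [7] gives the competitors and their neighbors the same degree, so that the surplus is exactly one cooperator. It misses the fact that a hub has many imitators, who return its help.

## 8. Regular, random, and scale-free networks

The error in (13) is proportional to the excess $H-\mu$. It can therefore detect arbitrarily small heterogeneity.

**Corollary.** *Let $P$ be finitely supported on $\{3,4,\dots\}$, with $\mu>C_0$. Then $\theta(P)\ge\mu$, with equality if and only if all degrees are equal.*

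*Proof.* By (13), $\theta-\mu$ lies between $(1-C_0/\mu)(H-\mu)$ and $(1+C_0/\mu)(H-\mu)$. ∎

For Poisson degrees conditioned to be at least three, $\sigma^2=\mu+O(1)$. Equation (13) then gives $\theta=\mu+\frac12+O(1/\mu)$. This differs from the prediction $\mu+1$ of [7] by only about one half. For scale-free networks the difference is unbounded.

Given a degree distribution on $\{3,4,\dots\}$ with finite mean, let $u_n$ be the probability that an excursion from the root into a random branch has length $n$. Let $\nu_\infty$ be the probability measure on $[-1,1]$ determined by

$$\int\frac{\nu_\infty(d\lambda)}{1-\zeta\lambda}=\frac1{1-\sum_nu_n\zeta^n},\qquad|\zeta|<1. \tag{15}$$

Its existence is shown in the next proof.

**Theorem 2.** *Consider configuration models satisfying (2). Suppose that $P$ converges to a distribution with mean $\mu$, that $\langle k\rangle\to\mu$, and that $\langle k^2\rangle\to\infty$. Define $\nu_\infty$ from the limiting distribution. Then $(b/c)^*$ converges in probability to*

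$$\theta_\infty=\frac1{M(\nu_\infty)}-1,\qquad\text{and}\qquad 2\mu-2<\theta_\infty\le2\mu-1 .$$

The hypotheses hold almost surely for independent degrees $k\ge3$ with probabilities proportional to $k^{-\gamma}$, $2<\gamma\le3$, after one degree is adjusted for parity. No largeness of $\mu$ is needed.

*Proof.* By (8) and Lemma 3,

$$\frac1{\theta(P)+1}=\frac{\mathbb E[k^2eM]+O(K)}{\mathbb E[k^2e]+O(K)}.$$

Since $1/2\le e\le1$ and $\langle k^2\rangle\to\infty$, it suffices to show that $M\to M(\nu_\infty)$ in probability when the root degree is biased by $k^2$. Under this bias, $k\to\infty$ in probability.

The probability of a first return to $o$ at step $n$ is an average of $k$ independent, identically distributed variables in $[0,1]$. The distributions $P_{\rm nn}$ converge in total variation, so this average tends to $u_n$. By the renewal equation, all moments of $\nu$ converge in probability. Their limits define a symmetric probability measure satisfying (15). The integrand in (9) is at most $1-|\lambda_+|$, so it extends continuously to $[-1,1]^2$. Hence $M\to M(\nu_\infty)$.

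It remains to bound $M(\nu_\infty)$. All integrals below are with respect to $\nu_\infty$. We have $\int\lambda^2=u_2=1/\mu$, so $M(\nu_\infty)\ge1/(2\mu)$ and $\theta_\infty\le2\mu-1$.

Let $l$ have the limiting distribution $P_{\rm nn}$. The variance of $\lambda^2$ is

$$V=u_4=\frac1\mu\,\mathbb E\frac{l-1}{l^2}\le\frac1{\mu^2}.$$

Put $U=\sum_nu_n=\mathbb EF_v$. The bound in (6) and Jensen's inequality in the variable $1/l$ give $U\le2/(\mu+1)$. Inserting $F_v\le2/k_v$ on the right of the recursion in (6) gives $U-1/\mu\le2U/\mu$. By (15), $\int(1-\lambda^2)^{-1}=1/(1-U)\le2$, and therefore

$$\int\frac{(\lambda^2-1/\mu)^2}{1-\lambda^2}=\Big(1-\frac1\mu\Big)\frac{U-1/\mu}{1-U}\le\frac4{\mu^2}.$$

The substitution $\lambda'\mapsto-\lambda'$ interchanges $\lambda_+$ and $\lambda_-$. Also, by convexity,

$$\frac1{1-\lambda_+^2}+\frac1{1-\lambda_-^2}\le1+\frac1{1-\lambda_+^2-\lambda_-^2}\le1+\frac12\Big(\frac1{1-\lambda^2}+\frac1{1-\lambda'^2}\Big).$$

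Using $\lambda_+^2\lambda_-^2=(\lambda^2-\lambda'^2)^2/16$, we obtain

$$M(\nu_\infty)-\frac1{2\mu}=\iint\frac{\lambda_+^2\lambda_-^2}{1-\lambda_+^2}\le\frac1{32}\iint(\lambda^2-\lambda'^2)^2\Big(1+\frac1{1-\lambda^2}\Big)\le\frac1{32}\Big(2V+2V+\frac4{\mu^2}\Big)\le\frac1{4\mu^2}.$$

Thus $M(\nu_\infty)\le(2\mu+1)/(4\mu^2)<1/(2\mu-1)$, and $\theta_\infty>2\mu-2$. ∎

The large-network thresholds, for degrees at least three, compare as follows.

| Degrees | Rule of [4] | Rule of [7] | Proved value |
|---|---|---|---|
| Regular | $\mu$ | $\mu$ | $\mu$, as in [5] |
| Conditioned Poisson | $\mu$ | about $\mu+1$ | $\mu+\frac12+O(1/\mu)$ |
| Scale-free, $2<\gamma\le3$ | $\mu$ | $\infty$ | in $(2\mu-2,\,2\mu-1]$ |

For large mean degree, the ordering of the three classes proposed in [7] is thus correct.

## 9. When is $\langle k_{\rm nn}\rangle$ the condition?

Lemmas 2 and 3 do not require independent degrees, so they also apply to correlated networks. Keep the definition $\langle k_{\rm nn}\rangle=\langle k^2\rangle/\langle k\rangle$, and let

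$$\chi=\frac1W\sum_{i,j}a_{ij}\frac{k_i}{k_j}$$

be the mean ratio of the degrees across a link.

**Theorem 3.** *Consider connected simple graphs with $N\to\infty$ and degrees in a fixed interval $[\delta,K]$, where $\delta\ge3$. Suppose that the spectral gap of $p$ is bounded away from zero and that there are $o(N)$ cycles of each fixed length. Then, for all large $N$, we have $\mathcal B_G>0$ and*

$$(b/c)^*=\frac{2\langle k_{\rm nn}\rangle}{1+\chi}\big(1+O(1/\delta)\big),$$

*where the implied constant is absolute.*

*Proof.* By compactness, it suffices to consider a subsequence that converges locally. The limit is a random tree satisfying the mass-transport principle.

Let $\kappa>0$ be a lower bound on the gap, let $T$ be the meeting time, and put $L=\log^2N$. Walkers that meet stay together for one unit of time with probability at least $\exp(-2)$. Therefore

$$\Pr(t<T\le2L)\le\exp(2)\int_t^{2L+1}\Big(\frac KN+\sqrt K\exp(-\kappa s)\Big)ds .$$

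This tends to zero as $N\to\infty$ and then $t\to\infty$. Together with (18) in Appendix B and local convergence, it shows that $\mathcal B_G/(N\bar\tau)\to\mathcal B$ and $\mathcal C_G/(N\bar\tau)\to\mathcal C$ for the limiting tree.

On this tree, the gambler's ruin formula gives $e=1+O(1/\delta)$. The spectral radius bound and (9) give $kM=\frac12(1+O(1/\delta))\sum_{v\sim o}1/k_v$. Finally, $A=\frac12+O(1/\delta)$, as shown at the end of Appendix A. With $\mu$, $\langle k^2\rangle$, and $\chi$ denoting their limits, (8) becomes

$$\mathcal B=\frac\mu2(1+\chi)\big(1+O(1/\delta)\big),\qquad \mathcal C=\langle k^2\rangle\big(1+O(1/\delta)\big).$$

By (10), $\mathcal B\ge\mu(1+\chi)/8$, so we may divide. ∎

We always have $\chi\ge1$, with equality only if every link joins equal degrees. For the networks of Theorem 3, $\langle k_{\rm nn}\rangle$ is therefore an upper bound to leading order in $1/\delta$. It is accurate when neighbors have nearly equal degrees. In the absence of correlations, $\chi=\langle k_{\rm nn}\rangle/\langle k\rangle$, and we recover $H$.

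## 10. Conclusion

We have studied death-birth updating with summed payoffs, taking $w\to0$ before $N\to\infty$. For configuration models satisfying (2), we obtained the following results.

(i) The critical ratio is the harmonic mean of $\langle k\rangle$ and $\langle k_{\rm nn}\rangle$, up to a bounded additive error.

(ii) Any $b/c$ exceeding $2\langle k\rangle-1$ by a fixed amount favors cooperation with probability tending to one.

(iii) For scale-free degrees with $2<\gamma\le3$, the critical ratio has a finite limit within one of this bound.

(iv) For mean degree above $C_0$, the regular distribution uniquely minimizes $\theta$.

In addition, on locally tree-like expanders with bounded degrees, correlations enter through the single number $\chi$, to leading order in the inverse minimum degree.

We have not optimized $C_0$, and we have not proved (iv) for smaller mean degrees. Vertices of degree one or two, preferential attachment networks, and selection of fixed strength as $N\to\infty$ are not covered.

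## Appendix A. Proof of Lemma 3

Let $z=1+i\omega$. For a vertex $x$, define

$$\psi_x=\sum_{n\ge0}z^{-n-1}\Pr{}_x(\text{the walk is at }x\text{ at step }n\text{ and has not visited the parent of }x).$$

For $x=o$ there is no restriction. Let $o=x_0,\dots,x_r=v$ be the path to $v$. Decomposing a walk at its last visits to these vertices gives

$$(z-p)^{-1}(o,v)=\psi_o\prod_{j=1}^r\frac{\psi_{x_j}}{k_{x_{j-1}}}.$$

For $v\ne o$, the Fourier transform of $\dot g_t(o,v)\mathbf 1_{t>0}$ is $i\omega(z-p)^{-1}(o,v)$. By Plancherel's theorem,

$$A=\frac2\pi\int_0^\infty\omega^2|\psi_o|^2\,\frac1k\sum_{x\sim o}S_x\,d\omega, \tag{16}$$

where $S_x$ is the series obtained by iterating

$$S_x=|\psi_x|^2\Big(1+k_x^{-2}\sum_{v\text{ child of }x}S_v\Big).$$

Induction on the depth of truncation shows that $S_x\le1/\beta$, provided that

$$|\psi_x|^{-2}-\frac{k_x-1}{k_x^2}\ge\beta>0\qquad\text{for all }x\ne o .$$

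The walk killed at the parent of $x$ has a symmetric spectral measure $\nu_x$. Hence $\psi_x=z\int(z^2-\lambda^2)^{-1}\nu_x(d\lambda)$. Put $y=\omega^2$ and $\varphi=(1-y)_+/(1+y)^2$. Projecting $z^2-\lambda^2$ on the direction of $z^2$ gives $|z^2-\lambda^2|\ge|z|^2(1-\varphi\lambda^2)$.

The return probability of this walk is at most $U_x$, where $U_o=1/2$ and $U_x=(k_x-1)/(2k_x)$ for $x\neq o$. The renewal equation therefore gives

$$|z\psi_x|\le\int\frac{\nu_x(d\lambda)}{1-\varphi\lambda^2}\le\frac1{1-\varphi U_x},\qquad\text{so}\qquad|\psi_x|^{-2}\ge(1+y)(1-\varphi U_x)^2 . \tag{17}$$

If $y\ge1$, then $|\psi_x|^{-2}\ge1+y$. Since $(k_x-1)/k_x^2\le2/9$, we may take $\beta=y+7/9$.

If $y\le1$, then $(1+y)(1-\varphi)=y(3+y)/(1+y)\ge2y$. For $U\in[1/3,1/2]$, writing $1-\varphi U=(1-U)+U(1-\varphi)$ gives

$$(1+y)(1-\varphi U)^2\ge(1-U)^2+y(1-U)(1+3U)\ge(1-U)^2+\tfrac54y .$$

For $x\ne o$ we have

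$$(1-U_x)^2-\frac{k_x-1}{k_x^2}=\frac15+\frac54\Big(\frac1{k_x}-\frac15\Big)^2 .$$

Thus we may take $\beta=\frac15+\frac54y$. At the root, (17) gives

$$|\psi_o|^{-2}\ge\frac{1+7y}4+\frac{y^2(1-y)(5+3y)}{4(1+y)^3}\ge\frac{1+7y}4 .$$

Substituting in (16), we find $A\le\frac2\pi(I_1+I_2)$, where

$$I_1=\int_0^1\frac{80\,\omega^2\,d\omega}{(1+7\omega^2)(4+25\omega^2)}=\frac{80}3\Big(\frac25\arctan\frac52-\frac{\arctan\sqrt7}{\sqrt7}\Big)<0.507,$$

$$I_2=\int_1^\infty\frac{\omega^2\,d\omega}{(\omega^2+1)(\omega^2+7/9)}=\frac92\Big(\frac\pi4-\frac{\sqrt7}3\arctan\frac{\sqrt7}3\Big)<0.667 .$$

Hence $A<0.748$. ∎

If all degrees are at least $\delta$, the return probabilities are at most $1/(\delta-1)$. The renewal equation then gives $|z\psi_x|=1+O(1/\delta)$, uniformly in $\omega$. Since $S_v\le5$ by the bounds above, we also have $|z|^2S_x=1+O(1/\delta)$. As $\int_0^\infty\omega^2(1+\omega^2)^{-2}d\omega=\pi/4$, Eq. (16) gives $A=\frac12+O(1/\delta)$.

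## Appendix B. Proof of Lemma 1

**Expansion.** We first show that the spectral gap is bounded below with probability tending to one. This is known [16], and we include the short count.

Let $\operatorname{Ent}$ be the binary entropy in natural units. Fix $m\le W/2$, and put $I=W\operatorname{Ent}(m/W)\ge m\log(W/m)$. For $0<t\le1$, the number of vertex sets of total degree $m$ is at most $t^{-m}(1+t^3)^{W/3}$. Taking $t^3=m/(W-m)$ gives the bound $\exp(I/3)$.

Suppose that at most $\varepsilon m$ links leave such a set. Then some $n\ge(1-\varepsilon)m$ of its half-links are paired among themselves. There are at most $\exp(m\operatorname{Ent}(\varepsilon))$ choices of these half-links. By the standard entropy bounds on binomial coefficients and the concavity of $\operatorname{Ent}$, each choice has probability

$$\binom{W/2}{n/2}\Big/\binom Wn\le\sqrt{8n}\,\exp\Big(-\frac W2\operatorname{Ent}\frac nW\Big)\le\sqrt{8m}\,\exp\Big(-\frac{(1-\varepsilon)I}2\Big).$$

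For a small absolute $\varepsilon>0$, the union bound is at most $\sum_{3\le m\le W/2}\sqrt{8m}\,(m/W)^{m/10}$, which tends to zero. Outside this event, $G$ is connected, and Cheeger's inequality gives a gap of at least $\varepsilon^2/2$.

**Meeting times.** This step uses only a gap bounded below and $\max_i\pi_i\le N^{-\eta}$. Put $L=\log^2N$. Then $g_L(x,y)=(1+o(1))\pi_y$ uniformly in $x$ and $y$.

Let $X_t$ and $Y_t$ be independent walkers, continued after their meeting time $T$. Stationary walkers meet by time $t$ with probability at most $(1+2t)\sum_i\pi_i^2\le(1+2t)N^{-\eta}$. Hence $L=o(\bar\tau)$. From any starting pair, the Markov property at time $L$ gives

$$\mathbb E[\tau(X_{2L},Y_{2L});\,T>L]=(1+o(1))\,\bar\tau\,\Pr(T>L).$$

We also have

$$\tau(x,y)=\mathbb E\min(T,2L)+\mathbb E[\tau(X_{2L},Y_{2L});\,T>2L].$$

These two identities give the upper bound in

$$\Pr{}_{x,y}(T>2L)-o(1)\ \le\ \frac{\tau(x,y)}{\bar\tau}\ \le\ \Pr{}_{x,y}(T>L)+o(1). \tag{18}$$

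In particular, $\max\tau\le(1+o(1))\bar\tau$. The event $L<T\le2L$ therefore contributes at most $(1+o(1))\bar\tau\Pr(L<T\le2L)$ to the first identity. Subtracting this gives the lower bound. Both bounds are uniform in $x$ and $y$.

**Comparison with the tree.** Fix head starts $(r,s)$ and $t\in\{L,2L\}$. Choose a root $i$ with probability proportional to $k_i^2$, and run the walkers from it. Let $Q_G(t)$ be the probability, given $G$, that $T>t$.

With probability tending to one, the walkers take at most $10L$ steps in total. Pair each half-link only when it is first used. To do so, propose a partner uniformly among all $W$ half-links, and redraw if it is unavailable. The probability that any proposal belongs to a vertex already discovered is $O(L^2N^{-\eta})=o(1)$. Until that happens, the exploration is exactly that of the tree of Section 3, with its root degree biased by $k^2$.

On the tree, the outward drift of the distance and (5) show that $\Pr(L<T<\infty)\to0$, uniformly over all trees with degrees at least three. Therefore

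$$\mathbb EQ_G(t)=\frac{\mathbb E[k^2h_{rs}(o)]}{\langle k^2\rangle}+o(1).$$

For the second moment, run two independent experiments on the same $G$. They can be coupled with experiments on two independent trees. The only additional way for the coupling to fail is that both experiments choose the same root and use a common half-link there. Its probability is at most

$$\sum_i\Big(\frac{k_i^2}{\sum_jk_j^2}\Big)^2\frac{(10L)^2}{k_i}\le\frac{100L^2}{(\sum_jk_j^2)^{1/2}}\to0 .$$

Thus $\operatorname{Var}Q_G(t)\to0$. Averaging (18), we conclude that

$$\frac{\sum_ik_i^2\,\tau_{rs}(i)}{\bar\tau\sum_ik_i^2}-\frac{\mathbb E[k^2h_{rs}(o)]}{\langle k^2\rangle}\to0$$

in probability. Taking $(r,s)=(0,1)$, $(0,2)$, and $(1,2)$ proves the lemma. ∎
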